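# Optimal Conservative Min-entropy Estimation for Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entropy estimate for a random number generator must not exceed the true min-entropy, and it should fall short by as little as possible. We determine the optimal order of this gap for stationary hidden Markov sources that emit on transitions, given only a bound $m$ on the number of hidden states and a bound $\tau$ on their expected hitting times. Neither identifiability nor positive transition probabilities are assumed. We propose an estimator, computed from the substring counts of $L$ samples, that overestimates the min-entropy rate with at most a prescribed probability. At fixed confidence, its gap is $O(L^{-1/(2(m+r-1))})$ uniformly over sources of Hankel rank at most $r$, and $O(L^{-1/(2(m-r+1))})$ at each fixed source of rank $r$. If $\tau$ is large enough, no conservative estimator improves either exponent, for any $1\le r\le m$. The worst-case gap is then of order $L^{-1/(4m-2)}$, and even a perfect coin can be certified only to within order $L^{-1/(2m)}$. Every fixed non-IID source in the class is certified at a strictly faster rate than the perfect coin.

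## I. Introduction

A cryptographic key is only as unpredictable as the noise source behind it. NIST Special Publication 800-90B [2] measures this unpredictability by min-entropy. For sources that are not independent and identically distributed (IID), it takes the smallest of ten estimates, several of which come from [3], [4]. The intent is to be *conservative*: an underestimate costs throughput, whereas an overestimate costs security.

Woo, Yoo, Kim, Cassuto, and Kim [1] observed that one of the ten, the longest repeated substring (LRS) estimator, overestimates because it targets the collision entropy. They corrected it by converting a Rényi entropy of order $\alpha$ into a min-entropy. Their conversion is exact for binary IID sources, but Example 6 below shows that it overestimates again once the source has two hidden states. The question behind their work therefore remains. *How accurately can the min-entropy of a source with hidden memory be estimated without being overestimated?*

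In this paper, we answer this question for hidden Markov sources with at most $m$ states and expected hitting times at most $\tau$, where $m$ and $\tau$ are known. We give one estimator that is conservative at every sample size (Theorem 8), and we prove matching lower bounds for all conservative estimators (Theorem 13). Table I summarizes the results. The rank of a source, defined in Section II, is at most its number of states and equals one exactly for IID sources.

**Table I.** Optimal gap at fixed confidence. The lower bounds require $\tau$ to exceed a threshold that does not depend on $L$.

| True source | Order of the gap |
|---|---|
| Worst source in the class | $L^{-1/(4m-2)}$ |
| Worst source of rank at most $r$ | $L^{-1/(2(m+r-1))}$ |
| Any fixed nonconstant IID source | $L^{-1/(2m)}$ |
| A fixed source of rank $r$ | at most $L^{-1/(2(m-r+1))}$, attained for some sources of each rank |

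Thus, among fixed sources, the IID ones are the hardest to certify. A source that uses few states leaves the others available to a nearly indistinguishable source of lower min-entropy.

Earlier finite-sample results on min-entropy concern independent samples [5], [6] or fully observed Markov chains [7], [8]. Spectral methods for hidden Markov models need a well-conditioned matrix of word probabilities [9], and parameter estimation degenerates near IID sources [10]. This is where a good random number generator operates.

The min-entropy rate is given by a joint spectral radius, whose continuity as a function of the matrices is studied in [11]–[13]. The data do not determine those matrices, so we need continuity as a function of the word probabilities (Theorem 11). Our main tool, Lemma 9, refines a product bound conjectured by Epperlein and Wirth [12] and proved by Colbrook and Stepaniants [13]. Minimizing a functional over a confidence set follows Donoho [14]. Moment matching and the exponent $1/(4m-2)$ are familiar from finite mixtures [15], [16]. Our lower bounds combine moment matching with bidiagonal representations of the kind used for phase-type laws [17].

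Section II defines the model. Section III presents and analyzes the estimator, and Section IV proves its optimality. Section V evaluates a lower bound numerically, and Section VI concludes.

## II. Preliminaries: Hidden Markov Sources and LRS Estimator

### A. Hidden Markov Sources and Min-entropy

The alphabet has $k\ge2$ letters, and $|x|$ is the length of a word $x$. Entropies are in nats, except in Section V.

A *representation* is a family of nonnegative square matrices $A_b$, one for each letter $b$, whose sum is stochastic and irreducible. From state $i$, the source takes the *edge* $(i,b,j)$ with probability $A_b(i,j)$. It then emits $b$ and moves to $j$. If $\pi$ is the stationary distribution, the word $x=x_1\cdots x_w$ has probability
$$\mu(x)=\pi A_x\mathbf 1,\qquad A_x=A_{x_1}\cdots A_{x_w}.$$
Models that emit from states are the special case $A_b(i,j)=P(i,j)E(j,b)$.

**Definition 1 (Source Class).** Let $\tau\ge1$. The class $\mathcal F=\mathcal F(m,\tau)$ consists of the sources that have a representation with at most $m$ states in which, for all states $i,j$, the expected first time $t\ge1$ at which the chain started at $i$ is at $j$ is at most $\tau$.

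The min-entropy rate is
$$H_\infty(\mu)=-\ln\theta(\mu),\qquad \theta(\mu)=\lim_{w\to\infty}\max_{|x|=w}\mu(x)^{1/w}\in[1/k,1].$$

**Definition 2 (Rank).** Let $\mathcal R_\mu$ be the span of the functions $\mu(y\,\cdot):x\mapsto\mu(yx)$ over all words $y$. The (Hankel) *rank* of $\mu$ is $\dim\mathcal R_\mu$.

Each $\mu(y\,\cdot)$ is a combination of the functions $x\mapsto(A_x\mathbf 1)_i$, so the rank is at most the number of states. The rank is one exactly when $\mu(yx)=\mu(y)\mu(x)$ for all $x,y$, that is, when $\mu$ is IID.

Throughout, put
$$C_0=m(km\tau)^{m-1},\qquad \Lambda=m\ln(km\tau).$$
Then $\Lambda\ge\ln(2\tau C_0)$ and $\Lambda\ge\ln k$.

**Lemma 3.** Let $\mu\in\mathcal F$ and $N(x)=\max_i(A_x\mathbf 1)_i$. Then $\theta=\theta(\mu)$ exists, and
$$\frac{N(x)}{\tau}\le\mu(x)\le N(x)\le C_0\theta^{|x|},\qquad \max_{|x|=w}N(x)\ge\theta^w. \tag{1}$$

*Proof:* The mean return time to $i$ is $1/\pi_i$, so $\pi_i\ge1/\tau$. This gives the first two inequalities. Since $N(xy)\le N(x)N(y)$, Fekete's lemma gives the existence of $\theta$ and the last inequality.

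The edges of weight at least $1/(km\tau)$ form a strongly connected graph. Otherwise some nonempty proper set of states would be left with probability less than $1/\tau$ at each step, contradicting Definition 1. Hence, for all $i,j$, some word $y$ has $A_y(j,i)\ge(km\tau)^{-(m-1)}$. From
$$\big(A_x(i,j)A_y(j,i)\big)^n\le N\big((xy)^n\big)$$
we obtain $A_x(i,j)A_y(j,i)\le\theta^{|x|+|y|}\le\theta^{|x|}$. Summing over $j$ gives $N(x)\le C_0\theta^{|x|}$. ∎

In particular, any $n$ consecutive outputs have min-entropy at least $nH_\infty(\mu)-\Lambda$, even given the initial hidden state. A lower bound on the rate is thus a guarantee for finite blocks.

**Definition 4 (Conservative Estimator).** An estimator $\widehat H$, computed from $\mathbf s=(s_1,\ldots,s_L)$ and possibly randomized, is *$\gamma$-conservative* if
$$\Pr\nolimits_\nu\{\widehat H>H_\infty(\nu)\}\le\gamma\quad\text{for every }\nu\in\mathcal F.$$
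Its *gap* at $\mu$ is $H_\infty(\mu)-\widehat H$.

We assume $0<\gamma\le1/8$ and write
$$\varepsilon=\sqrt{\ln(1/\gamma)/L}.$$

**Remark 5.** Some restriction such as the bound $\tau$ is necessary when $m\ge2$. Consider a fair coin that very rarely enters a state which repeats one letter for a long time. It can have arbitrarily small min-entropy rate while its first $L$ outputs are arbitrarily close to uniform.

### B. Generalized LRS Estimator and Its Remaining Overestimation

The estimator of [1] targets the per-sample power sum
$$M_\alpha=\lim_{w\to\infty}\Big(\sum_{|x|=w}\mu(x)^\alpha\Big)^{1/w},\qquad\alpha\ge2.$$
For binary sources, it then solves $\widehat\theta^\alpha+(1-\widehat\theta)^\alpha=M_\alpha$ for $\widehat\theta\ge1/2$. This step can overestimate the min-entropy even if $M_\alpha$ is known exactly.

**Example 6.** The source $\nu_\Delta$ has two states, $+$ and $-$. State $\pm$ emits 0 and stays put with probability $\frac12\pm\Delta$. Otherwise it emits 1 and redraws the state uniformly. No letter ever has conditional probability above $\frac12+\Delta$, and a loop attains this value. Hence $\theta(\nu_\Delta)=\frac12+\Delta$.

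The number of zeros between successive ones has law $q(t)=2^{-t-1}(1+e_t)$, where
$$|e_t|\le4\Delta^2(t+1)^2(1+2\Delta)^t,\qquad \sum_t2^{-t-1}e_t=0.$$
Fix $\alpha$ and let $\Delta$ be small. Cutting words at their ones shows that $1/M_\alpha$ is the positive root $z$ of $\sum_tq(t)^\alpha z^{t+1}=1$. At $z=2^{\alpha-1}$, this sum is $\sum_t2^{-t-1}(1+e_t)^\alpha=1+O(\Delta^4)$. Therefore
$$M_\alpha=2^{1-\alpha}\big(1+O(\Delta^4)\big),\qquad \widehat\theta=\tfrac12+O(\Delta^2)<\theta(\nu_\Delta).$$

## III. Conservative Min-entropy Estimator

### A. Proposed Estimator

For a real function $f$ on words, including the empty word, define
$$\|f\|^2=\sum_x(2k)^{-|x|}f(x)^2 .$$

> **Algorithm 1** Conservative min-entropy estimator
>
> **Input:** Sequence $\mathbf s=(s_1,\ldots,s_L)$ and parameters $m,\tau,\gamma$.
> **Output:** Estimate $\widehat H$.
>
> 1. For each nonempty word $x$, let $C_x$ be its number of overlapping occurrences in $\mathbf s$. Set $\widehat\mu(x):=C_x/L$ and $\widehat\mu(\emptyset):=1$.
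> 2. Set $\mathcal C:=\{\nu\in\mathcal F:\|\widehat\mu-\nu\|\le15\tau\varepsilon\}$.
> 3. Return $\widehat H:=\inf_{\nu\in\mathcal C}H_\infty(\nu)$, or $0$ if $\mathcal C$ is empty.

Like the LRS estimator, Algorithm 1 uses only substring counts. It returns the lowest min-entropy compatible with them.

**Lemma 7.** For every $\mu\in\mathcal F$, we have $\|\widehat\mu-\mu\|\le15\tau\varepsilon$ with probability at least $1-\gamma$.

*Proof:* See Appendix A. ∎

**Theorem 8.** Let $\mu\in\mathcal F$ have rank $r$. With probability at least $1-\gamma$, Algorithm 1 satisfies $\widehat H\le H_\infty(\mu)$ and both of the following bounds.

(a) With $d=m+r$, or any larger integer $d$,
$$H_\infty(\mu)-\widehat H\le8\Lambda(kd)^{3/2}\big(480\,d\tau^2\varepsilon\big)^{1/(d-1)}.$$

(b) With a constant $C_\mu$ that depends only on $\mu,k,m,\tau$,
$$H_\infty(\mu)-\widehat H\le C_\mu\,\varepsilon^{1/(m-r+1)}.$$

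The algorithm does not use $r$. We prove the theorem in the next subsection.

### B. Gap of Proposed Estimator

The min-entropy rate depends on words too long to appear in the sample. The next lemma controls long words by short ones, with no conditioning assumption. Put
$$\|f\|_\theta=\sup_x\theta^{-|x|}|f(x)|.$$
Call a space $V$ of functions on words *shift invariant* if $f(b\,\cdot)\in V$ for every $f\in V$ and every letter $b$.

**Lemma 9 (Extrapolation).** Let $\theta\in[1/k,1]$, and let $V$ be a $d$-dimensional shift-invariant space on which $\|\cdot\|_\theta$ is finite. For an integer $T\ge1$, put $\Gamma=4(kd)^{3/2}T$. Then, for all $f\in V$ and $|x|\le T$,
$$|f(x)|\le8d\,\Gamma^{d-1}\theta^{|x|}\|f\|. \tag{2}$$
If $\|\cdot\|_\theta\le\kappa\|\cdot\|$ on some $r$-dimensional subspace of $V$, with $r\ge1$, then for the same $f$ and $x$,
$$|f(x)|\le8d\sqrt{2d}\,\kappa\,\Gamma^{d-r}\theta^{|x|}\|f\|. \tag{3}$$

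*Proof:* See Appendix B. ∎

Up to constants, (2) also follows from the uniform product bound of [13, Theorem 2.1]. The refinement (3) is what yields the exponent at a fixed source.

**Lemma 10.** Let $\mu,\nu\in\mathcal F$ and $\theta=\max\{\theta(\mu),\theta(\nu)\}$. If $|\mu(x)-\nu(x)|\le\theta^T/(2\tau)$ for all words of length $T\ge1$, then
$$|H_\infty(\mu)-H_\infty(\nu)|\le\Lambda/T.$$

*Proof:* By symmetry, assume $\theta=\theta(\nu)$. By (1), some word of length $T$ has $\nu(x)\ge\theta^T/\tau$. For this word, $\theta^T/(2\tau)\le\mu(x)\le C_0\theta(\mu)^T$. Take logarithms. ∎

**Theorem 11.** Let $\mu,\nu\in\mathcal F$ and $D=\|\mu-\nu\|$.

(a) If the integer $d$ is at least the sum of the ranks of $\mu$ and $\nu$, then
$$|H_\infty(\mu)-H_\infty(\nu)|\le8\Lambda(kd)^{3/2}(16d\tau D)^{1/(d-1)}.$$

(b) If $\mu$ has rank $r$, then
$$|H_\infty(\mu)-H_\infty(\nu)|\le C_\mu D^{1/(m-r+1)},$$
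where $C_\mu$ depends only on $\mu,k,m,\tau$.

*Proof:* We may assume $D>0$. Let $\theta=\max\{\theta(\mu),\theta(\nu)\}$.

(a) The space $\mathcal R_\mu+\mathcal R_\nu$ is shift invariant, has dimension at most $d$, and contains $\mu-\nu$. By (1), $\|\cdot\|_\theta$ is finite on it. By (2), the hypothesis of Lemma 10 holds whenever
$$1\le T\le T_*:=\frac{(16d\tau D)^{-1/(d-1)}}{4(kd)^{3/2}}.$$
If $T_*\ge1$, taking $T=\lfloor T_*\rfloor$ bounds the entropy difference by $2\Lambda/T_*$, as claimed. If $T_*<1$, the same bound holds because the difference is at most $\ln k\le\Lambda$.

(b) In this part, $c$ and $C$ denote positive constants that depend only on $\mu,k,m,\tau$. Since the entropy difference is at most $\ln k$, we may assume that $D$ is below such a constant.

Choose words $y_1=\emptyset,y_2,\ldots,y_r$ such that the functions $\mu(y_i\,\cdot)$ form a basis of $\mathcal R_\mu$. Define $r\times r$ matrices $Q_b$ by
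$$\mu(y_ib\,\cdot)=\sum_jQ_b(i,j)\,\mu(y_j\,\cdot).$$
Iterating gives $\mu(y_ix\,\cdot)=\sum_jQ_x(i,j)\mu(y_j\,\cdot)$, where $Q_x=Q_{x_1}\cdots Q_{x_w}$. Evaluate this identity at $r$ fixed words on which the basis functions are linearly independent. By (1),
$$|Q_x(i,j)|\le C\theta^{|x|}. \tag{4}$$

For every word $y$,
$$\|\nu(y\,\cdot)-\mu(y\,\cdot)\|\le(2k)^{|y|/2}D. \tag{5}$$
For small $D$ and any $a\in\mathbb R^r$, the function $f=\sum_ia_i\nu(y_i\,\cdot)$ therefore satisfies $\|f\|\ge c|a|$. It also satisfies $\|f\|_\theta\le C|a|$, by (1). Hence (3) applies to $V=\mathcal R_\nu$, whose dimension is at most $m$, with $\kappa\le C$.

Consider the residuals
$$e_{i,b}=\nu(y_ib\,\cdot)-\sum_jQ_b(i,j)\,\nu(y_j\,\cdot)\in\mathcal R_\nu.$$
The same expression vanishes for $\mu$, so (5) gives $\|e_{i,b}\|\le CD$. By (3),
$$|e_{i,b}(z)|\le CDT^{m-r}\theta^{|z|}\qquad(|z|\le T). \tag{6}$$
For $|x|=T$, apply the definition of the residuals one letter at a time. This gives
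$$\nu(x)=\sum_jQ_x(1,j)\nu(y_j)+\sum_{t=1}^T\sum_iQ_{x_1\cdots x_{t-1}}(1,i)\,e_{i,x_t}(x_{t+1}\cdots x_T).$$
Also, $\mu(x)=\sum_jQ_x(1,j)\mu(y_j)$. Subtracting and using (4)–(6), we obtain
$$|\mu(x)-\nu(x)|\le CDT^{m-r+1}\theta^T.$$
Lemma 10 with $T=\lfloor(2\tau CD)^{-1/(m-r+1)}\rfloor$ completes the proof. ∎

*Proof of Theorem 8:* On the event of Lemma 7, $\mu\in\mathcal C$, so $\widehat H\le H_\infty(\mu)$. On the same event, every $\nu\in\mathcal C$ satisfies $\|\mu-\nu\|\le30\tau\varepsilon$ and has rank at most $m$. Apply Theorem 11. ∎

A stronger assumption on the source restores a nearly parametric rate. Suppose that all words have positive probability and that, for some $B,\lambda>0$,
$$|\ln\mu(b\mid zy)-\ln\mu(b\mid y)|\le Be^{-\lambda|y|}\quad\text{for all }b,y,z. \tag{7}$$
This holds, for example, for models with positive transition and emission probabilities [18].

**Proposition 12.** If $\mu,\nu\in\mathcal F$ both satisfy (7) and $0<D=\|\mu-\nu\|\le1/2$, then
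$$|H_\infty(\mu)-H_\infty(\nu)|\le CD\ln^{2m-1}(1/D),$$
where $C$ depends only on $k,m,\tau,B,\lambda$.

*Proof:* We may assume that $D$ is small and $\theta=\theta(\nu)\ge\theta(\mu)$. Let $N$ be the function of Lemma 3 for $\nu$, and take a long word $x$ with $N(x)\ge\theta^{|x|}$. By submultiplicativity and (1), every substring $y$ of $x$ has $\nu(y)\ge\theta^{|y|}/(\tau C_0^2)$.

Let $T=\lceil\lambda^{-1}\ln(1/D)\rceil+1$. By (2), $\mu(y)/\nu(y)=1+O(T^{2m-1}D)$ for these substrings when $|y|\le T$. By (7), the conditional probabilities of each letter of $x$ given all preceding letters then agree up to a factor $e^{O(T^{2m-1}D)}$. Multiply over the letters and let $|x|\to\infty$. ∎

Thus, if (7) is known to hold with given $B$ and $\lambda$, imposing it in Step 2 gives a gap of $O(\varepsilon\ln^{2m-1}(1/\varepsilon))$.

## IV. Optimality of Proposed Estimator

### A. Lower Bounds

**Theorem 13.** Let $1\le r\le m$ and $\varepsilon\le1$.

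(a) There are positive constants $\tau_0$ and $c$, depending only on $m$, with the following property. If $\tau\ge\tau_0$, there is an $r$-state source $\mu\in\mathcal F$, which may depend on $\varepsilon$, such that every $\gamma$-conservative estimator satisfies
$$\Pr\nolimits_\mu\big\{H_\infty(\mu)-\widehat H\ge c\,\varepsilon^{1/(m+r-1)}\big\}>\tfrac12 .$$

(b) Let $\mu$ have an $r$-state representation with a loop $(i,a,i)$ of weight $\theta(\mu)<1$. If $\tau\ge\tau_0(\mu,m)$, every $\gamma$-conservative estimator satisfies
$$\Pr\nolimits_\mu\Big\{H_\infty(\mu)-\widehat H\ge\frac cm\,\varepsilon^{1/(m-r+1)}\Big\}>\tfrac12,$$
where $c>0$ depends only on $\theta(\mu)$. For a nonconstant IID source, one may take $r=1$ and $\tau_0=11m/(1-\theta(\mu))$.

Part (b) matches Theorem 8(b) whenever the rank is also $r$. Such sources exist for every $r$. Let state $j$ emit 0 and stay put with probability $p_j$, and otherwise emit 1 and redraw the state uniformly, where $p_1,\ldots,p_r\in(1/2,1)$ are distinct. Then $\theta=\max_jp_j$. Since $\mu(10^t)$ is proportional to $\sum_jp_j^t$, the rank is $r$.

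**Corollary 14.** Fix $k$, $m\ge2$, $\gamma$, and $\tau$. Whenever $\tau$ meets the relevant threshold of Theorem 13, the optimal gaps have the orders in Table I. In particular:

1. For the fair coin, the order is $L^{-1/(2m)}$ whenever $\tau\ge22m$.
2. For a binary symmetric Markov source with flip probability in $(0,1/2)$, the order is $L^{-1/(2m-2)}$.
3. For every fixed non-IID source in $\mathcal F$, and any $\tau$, the gap of Algorithm 1 is $O(L^{-1/(2m-2)})$ with probability at least $1-\gamma$.

*Proof:* Combine Theorems 8 and 13. The source in item 2 has two states, rank two, and a loop of weight $\theta$. Every non-IID source has rank at least two. ∎

### B. Splitting a Loop

A *pair of size $n$* consists of a positive probability row vector $u$ of length $n$ and an $n\times n$ matrix $G$ with nonnegative off-diagonal entries. Its $j$th *moment* is $uG^j\mathbf 1$.

Fix a representation with a loop $e=(i,a,i)$ of weight $p\in(0,1)$. Choose $\delta=\delta(p)\in(0,1/2]$ such that
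$$p(1+\delta)\le\frac{1+p}2,\qquad \frac{p(1+\delta)^3}{(1-\delta)^2}<1. \tag{8}$$
Let $g>0$ bound the absolute row sums of $G$, and let $0\le\eta\le\delta/g$. Then $W=p(I+\eta G)$ is nonnegative, with row sums in $[p(1-\delta),p(1+\delta)]$.

The *split source* replaces state $i$ by $n$ copies, as follows.

- Copy $j$ emits $a$ and moves to copy $j'$ with probability $W(j,j')$.
- With the remaining probability, it takes one of the other edges leaving $i$, in proportion to their original weights.
- Whenever an edge other than $e$ arrives at $i$, the copy is drawn from $u$.

The new chain is irreducible for every $\eta\in[0,\delta/g]$. By continuity, its expected hitting times are bounded uniformly in $\eta$.

**Lemma 15.** Let $\mu$ and $\nu$ be obtained by splitting the same loop with pairs $(u',G')$ and $(u,G)$, respectively, using the same $g$ and $\eta$. If the two pairs have the same moments of orders $0,\ldots,K-1$, then the laws of $L$ outputs satisfy
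$$\mathrm{KL}(\mu^L\|\nu^L)\le CL(g\eta/\delta)^{2K},$$
where $C$ depends only on $p$.

*Proof:* Record the initial state and the edges taken, without distinguishing the copies of $i$. The output is a function of this record, so it suffices to bound the divergence between the records.

Put $\zeta=(g\eta/\delta)^K$ and $S(t)=uW^t\mathbf 1$, and define $S'$ likewise. Thus $S(t)$ is the probability of taking $e$ at least $t$ times in a row after arriving at $i$. The binomial theorem gives
$$|S(t)-S'(t)|\le2p^t\sum_{j\ge K}\binom tj(g\eta)^j\le2\zeta\,p^t(1+\delta)^t .$$
Both $S(t)$ and $S'(t)$ are at least $p^t(1-\delta)^t$. The tail sums $\bar S(t)=\sum_{t'\ge t}S(t')$ and $\bar S'(t)$ obey the same bounds, up to a factor depending on $p$.

Splitting changes only the durations of the visits to $i$. In the stationary law, the states $j\ne i$ and the group of copies therefore have weights proportional to $\pi_j$ and $\pi_i(1-p)\bar S(0)$, where $\pi$ is the original stationary law. Within the group, the law is proportional to $u\sum_tW^t$. Since $\bar S(0),\bar S'(0)\in[1,2/(1-p)]$, the two initial laws have likelihood ratio $1+O(\zeta)$. They contribute $O(\zeta^2)$ to the divergence.

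The two conditional laws of the next edge can differ only at $i$, and only through the probability of taking $e$. Suppose the record ends with exactly $t$ uses of $e$. Under $\nu$, this probability is $S(t+1)/S(t)$, or $\bar S(t+1)/\bar S(t)$ if the run goes back to time zero. The primed formulas hold under $\mu$. All these ratios lie in $[p(1-\delta),p(1+\delta)]$, and corresponding ratios differ by at most
$$C\zeta\Big(\frac{1+\delta}{1-\delta}\Big)^t .$$
The conditional divergence is at most a constant times the square of this difference. A run of length $t$ has probability at most $p^t(1+\delta)^t$. By (8), each step contributes $O(\zeta^2)$, and the chain rule completes the proof. ∎

Below, $\mathbf e_j$ is the $j$th unit row vector.

**Lemma 16.**

(a) For $1\le r\le m$, there are pairs $(u,G)$ of size $m$ and $(u',G')$ of size $r$ whose moments agree up to order $m+r-2$. Moreover, $G(m,m)=1$, and $G'$ is diagonal with nonpositive entries.

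(b) For every $n\ge1$, there is a pair of size $n$ whose moments of orders $1,\ldots,n-1$ vanish. It has $G(n,n)=1/(2n)$, absolute row sums at most 2, and $u_j\ge1/(\mathrm e(n+1))$ for all $j$.

*Proof:* (a) Let $K=m+r-1$. Divide the integers $1,0,-1,\ldots,1-K$ into
$$Y=\{0,-2,\ldots,-2(r-1)\}$$
and the remaining set $X=\{\lambda_1<\cdots<\lambda_m=1\}$. The $m-r$ smallest elements of $X$ lie below all of $Y$, and the $r$ largest are odd. For a polynomial $h$, define
$$\ell_Y(h)=\frac1Z\sum_{z\in Y}\binom K{1-z}h(z),\qquad \ell_X(h)=\frac1Z\sum_{z\in X}(-1)^{1-z}\binom K{1-z}h(z),$$
where $Z$ is chosen so that $\ell_Y(1)=1$. The difference $\ell_X-\ell_Y$ is a multiple of a $K$th finite difference, so it vanishes on polynomials of degree less than $K$. Let $G'=\operatorname{diag}(Y)$, and let $u'$ consist of the weights of $\ell_Y$.

It remains to realize the signed functional $\ell_X$ by a pair. Put $h_j(z)=\prod_{l<j}(z-\lambda_l)$ and $v_j=\ell_X(h_j)$. Each of $v_1,\ldots,v_m$ is positive:

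- If $j\le m-r+1$, then $h_j>0$ on $Y$, so $v_j=\ell_Y(h_j)>0$.
- If $j>m-r+1$, then $h_j$ vanishes at the $m-r$ smallest points of $X$. At the other points, the weights of $\ell_X$ are positive and $h_j\ge0$. Also, $h_j(\lambda_m)>0$.

Let $G_0$ have diagonal $\lambda_1,\ldots,\lambda_m$, ones on the superdiagonal, and zeros elsewhere. Then $\mathbf e_1h_j(G_0)=\mathbf e_j$ for $j\le m$, and $h_{m+1}(G_0)=0$. It follows that $\mathbf e_1h(G_0)v=\ell_X(h)$ for every polynomial $h$.

For small $t>0$, both $\mathbf e_1\exp(tG_0)$ and $\exp(-tG_0)v$ are positive. Let $J$ be the diagonal matrix formed from the latter vector, and set
$$u=\mathbf e_1\exp(tG_0)J,\qquad G=J^{-1}G_0J .$$
This is a pair with moments $\ell_X(z^j)$ and with $G(m,m)=1$.

(b) Let $G_0(j,j)=-1$ and $G_0(j,j+1)=1$ for $j<n$, let $G_0(n,n)=1/(2n)$, and let the other entries vanish. The vector $G_0\mathbf 1$ is supported on the last coordinate, so $\mathbf e_1G_0^j\mathbf 1=0$ for $1\le j<n$. Set
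$$J=\operatorname{diag}\big((I-nG_0)\mathbf 1\big)=\operatorname{diag}(1,\ldots,1,\tfrac12),$$
$$u=\mathbf e_1(I-nG_0)^{-1}J,\qquad G=J^{-1}G_0J.$$
Then $uG^j\mathbf 1=\mathbf e_1G_0^j\mathbf 1$ for all $j$. Direct computation gives
$$u_j=\frac1{n+1}\Big(\frac n{n+1}\Big)^{j-1}\quad(j<n),\qquad u_n=\Big(\frac n{n+1}\Big)^{n-1}.$$
The stated bounds follow. ∎

*Proof of Theorem 13:* Suppose that $\nu\in\mathcal F$ and
$$\mathrm{KL}(\mu^L\|\nu^L)<\frac12\ln\frac1{4\gamma(1-\gamma)}. \tag{9}$$
The right side is the divergence from Bernoulli$(1/2)$ to Bernoulli$(\gamma)$. The event $\{\widehat H>H_\infty(\nu)\}$ has $\nu$-probability at most $\gamma$. By data processing, its $\mu$-probability is less than $1/2$. Hence the gap at $\mu$ is at least $H_\infty(\mu)-H_\infty(\nu)$ with probability greater than $1/2$.

For $\gamma\le1/8$, the right side of (9) is at least $\frac16\ln(1/\gamma)$. The sources of Lemma 15 therefore satisfy (9) when
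$$\eta=c_0(\delta/g)\,\varepsilon^{1/K},$$
for a sufficiently small $c_0=c_0(p)\le1$.

(a) Start from a one-state source in which the letter $a$ has probability $p=2/3$. Split its loop by the two pairs of Lemma 16(a), with $K=m+r-1$. Both sources lie in $\mathcal F$ once $\tau\ge\tau_0(m)$. Under $\mu$, every letter has probability at most $p$ from every state, so $\theta(\mu)\le p$. The source $\nu$ has a loop of weight $p(1+\eta)$. Thus
$$H_\infty(\mu)-H_\infty(\nu)\ge\ln(1+\eta)\ge\eta/2.$$

(b) Put $n=K=m-r+1$, $p=\theta(\mu)$, and $g=2$. Splitting the given loop by the trivial pair $(1,0)$ returns $\mu$. Splitting it by the pair of Lemma 16(b) gives an $m$-state source $\nu$, which lies in $\mathcal F$ once $\tau\ge\tau_0(\mu,m)$. It has a loop of weight $p(1+\eta/(2n))$, so
$$H_\infty(\mu)-H_\infty(\nu)\ge\eta/(4m).$$
If $r=1$, every step redraws the state from $u$ with probability at least $(1-p)/2$. The expected hitting times are then at most $2\mathrm e(m+1)/(1-p)\le11m/(1-p)$. ∎

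**Remark 17.** Dropping conservativeness does not improve the worst case. Take $r=m$ and $\gamma=1/8$ in part (a), with $\tau\ge\tau_0(m)$ and $L\ge3$. By (9) and Pinsker's inequality, the two sample laws are within total variation distance $1/2$. So every estimator errs by at least $cL^{-1/(4m-2)}$, with probability at least $1/4$, on one of the two sources.

## V. Numerical Results

The loss is visible with two states at ordinary sample sizes. The values in this section are evaluated from closed-form bounds and are in bits.

Let $\mu$ be the fair coin and $\nu_\Delta$ the source of Example 6. For $\Delta\le0.05$, we have $\nu_\Delta\in\mathcal F(2,5)$. After a one followed by $t$ zeros, $\nu_\Delta$ emits 0 with probability $\frac12+b_t$, where
$$b_t=\Delta\tanh\big(t\operatorname{artanh}(2\Delta)\big)\le\min\{\Delta,\,2\Delta^2t\}.$$
After $t$ initial zeros, the bias is $b_{t+1}$. A step with bias $b\le\Delta$ contributes $-\frac12\ln(1-4b^2)\le2b^2/(1-4\Delta^2)$ to the divergence. Since $\sum_tt^22^{-t-1}=3$ and $\sum_t(t+1)^22^{-t}=12$,
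$$\mathrm{KL}(\mu^L\|\nu_\Delta^L)\le\frac{24(L+4)\Delta^4}{1-4\Delta^2}.$$
For $\gamma=0.01$, condition (9) holds if this quantity is below $1.61$. In that case, any estimator that is conservative on $\mathcal F(2,5)$ reports at most $-\log_2(\frac12+\Delta)$ for the fair coin, with probability greater than $1/2$.

For comparison, suppose that the source is known to be IID. By Hoeffding's inequality, adding $\sqrt{\ln(100)/(2L)}$ to the largest letter frequency gives a conservative bound on $\theta$. For the fair coin, Chebyshev's inequality shows that the resulting estimate is at least $-\log_2(\frac12+2.23/\sqrt L)$ with probability at least $1/2$.

**Table II.** Median min-entropy certified for a fair coin at 99% confidence.

| $L$ | Achievable if IID is assumed | Limit if two hidden states are allowed | $\Delta$ |
|---|---|---|---|
| $10^4$ | $\ge0.937$ | $\le0.863$ | $0.05$ |
| $10^6$ | $\ge0.993$ | $\le0.955$ | $0.016$ |
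| $10^8$ | $\ge0.999$ | $\le0.986$ | $0.005$ |

## VI. Conclusion

We gave a conservative min-entropy estimator for hidden Markov sources with known bounds on the number of states and the hitting times. When the hitting-time bound is large enough, its exponents are optimal at every rank. In particular, certifying a perfect coin to within $\Delta$ against $m$-state sources takes on the order of $\Delta^{-2m}\ln(1/\gamma)$ samples, for fixed $m$ and $\tau\ge22m$. Fast mixing of the hidden state does not remove this cost. A known forgetting rate for the outputs restores a nearly quadratic sample size.

These results settle statistical rates. Algorithm 1 requires a global minimization over models, and our upper-bound constants are too large for practical sample sizes. An efficient estimator with the same rates and small constants remains to be found.

## Appendix A: Proof of Lemma 7

We use Pinelis's inequality [19, Theorem 3.5]. If $\xi_n$ are martingale differences in a separable Hilbert space and $\|\xi_n\|\le c_n$, then
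$$\Pr\Big\{\Big\|\sum_n\xi_n\Big\|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2\sum_nc_n^2}\Big).$$

Extend the source beyond time $L$. Let $Z_n$ be the hidden state after $n$ outputs, and let $\mathcal G_n$ be generated by the states and outputs up to time $n$, with $\mathcal G_{-1}$ trivial. Since $\widehat\mu$ and $\mu$ agree at the empty word, we consider only nonempty words.

Let $\Phi_t(x)$ indicate that $s_ts_{t+1}\cdots$ begins with $x$. The restriction of $\Phi_t$ to words longer than $w$ has norm at most $2^{-w}$. In particular, $\|\Phi_t\|\le1$. For $X=\sum_{t=1}^L\Phi_t$, we have
$$\mathbb EX=L\mu,\qquad\big\|\mathbb E(X\mid\mathcal G_L)-L\widehat\mu\big\|\le\sum_{w\ge1}2^{-w}=1 .$$

Put $\xi_n=\mathbb E(X\mid\mathcal G_n)-\mathbb E(X\mid\mathcal G_{n-1})$ for $0\le n\le L$. For $t\le n$, the restriction of $\Phi_t$ to lengths at most $n-t$ is $\mathcal G_{n-1}$-measurable. These terms therefore contribute at most $\sum_{t\le n}2\cdot2^{-(n-t)}\le4$ to $\|\xi_n\|$.

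The terms with $t>n$ have conditional expectation $\Psi(Z_n)$ given $\mathcal G_n$, where
$$\Psi(i)=\mathbb E_i\sum_{t=1}^{L-n}\Phi_t .$$
Let $T_j$ be the hitting time of $j$. The strong Markov property gives $\Psi(j)=\mathbb E_i\sum_{t=T_j+1}^{T_j+L-n}\Phi_t$. The two sums differ in at most $2T_j$ terms, so $\|\Psi(i)-\Psi(j)\|\le2\tau$.

Hence $\|\xi_n\|\le4+2\tau\le6\tau$. With probability at least $1-\gamma$,
$$L\|\widehat\mu-\mu\|\le1+6\tau\sqrt{2(L+1)\ln(2/\gamma)}\le15\tau\sqrt{L\ln(1/\gamma)},$$
where the last step uses $L+1\le2L$ and $\gamma\le1/8$. ∎

## Appendix B: Proof of Lemma 9

The shifts are contractions in $\|\cdot\|_\theta$, but this norm may be arbitrarily far from $\|\cdot\|$. We construct an intermediate norm that is within a power of $T$ of $\|\cdot\|$ and in which products of length at most $T$ stay bounded. The argument of [13] also starts from a basis adapted to a norm built from all products.

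Write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. We use the following fact twice.

**Perturbation fact.** Suppose all products of at most $T$ matrices from a family have spectral norm at most $M\ge1$. If each matrix is changed by at most $1/(MT)$ in spectral norm, then such products have spectral norm at most $\mathrm eM$.

Indeed, expanding a perturbed product bounds its norm by $\sum_j\binom TjM^{j+1}(MT)^{-j}\le\mathrm eM$.

*Coordinates.* Define linear maps on $V$ by $(B_bf)(x)=f(bx)/\theta$. From the definitions,
$$\|B_bf\|_\theta\le\|f\|_\theta,\qquad\|B_bf\|\le\beta\|f\|,\qquad\|f\|\le\sqrt2\,\|f\|_\theta,$$
where $\beta=\sqrt2\,k^{3/2}\ge\sqrt{2k}/\theta$.

By John's theorem [20], there is a Euclidean norm on $V$ with
$$\|f\|_\theta\le\|f\|_E\le\sqrt d\,\|f\|_\theta.$$
Choose a basis that is orthonormal for $\|\cdot\|$ and in which $\|f\|_E=\|\Sigma f\|$, where $\Sigma=\operatorname{diag}(\sigma_1,\ldots,\sigma_d)$ and $\sigma_1\le\cdots\le\sigma_d$. Regard the $B_b$ as matrices in this basis. Then $\|B_b\|_F\le\sqrt d\,\beta$, and every product $P$ of them satisfies $\|\Sigma P\Sigma^{-1}\|_2\le\sqrt d$.

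*Capping the ratios.* Divide $\{1,\ldots,d\}$ into consecutive blocks by cutting wherever $\sigma_{i+1}/\sigma_i>\Gamma$. Define $\Omega=\operatorname{diag}(\omega_1,\ldots,\omega_d)$ by
$$\omega_1=1,\qquad\omega_{i+1}=\omega_i\min\{\sigma_{i+1}/\sigma_i,\Gamma\}.$$
The ratio $\omega_i/\sigma_i$ is nonincreasing in $i$ and constant on blocks.

Write $B_b=R_b+E_b$, where $E_b$ consists of the entries $(i,j)$ with $i$ in an earlier block than $j$. Thus $R_b$ is block lower triangular. At each entry of $E_b$, both $\sigma_i/\sigma_j$ and $\omega_i/\omega_j$ are at most $1/\Gamma$. Since $\mathrm e\sqrt2<4$,
$$\max\big\{\|\Sigma E_b\Sigma^{-1}\|_2,\ \|\Omega E_b\Omega^{-1}\|_2\big\}\le\frac{\sqrt d\,\beta}{\Gamma}\le\frac1{\mathrm edT}. \tag{10}$$

*Bounding products.* Let $R$ be a product of at most $T$ of the matrices $R_b$. By (10) and the perturbation fact with $M=\sqrt d$,
$$\|\Sigma R\Sigma^{-1}\|_2\le\mathrm e\sqrt d.$$
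Replacing $\Sigma$ by $\Omega$ multiplies entry $(i,j)$ by $(\omega_i/\sigma_i)/(\omega_j/\sigma_j)$. Because $R$ is block lower triangular, this factor is at most one at every nonzero entry. Therefore
$$\|\Omega R\Omega^{-1}\|_2\le\|\Omega R\Omega^{-1}\|_F\le\|\Sigma R\Sigma^{-1}\|_F\le\mathrm ed .$$
Now restore the $E_b$, using (10) and the perturbation fact with $M=\mathrm ed$. Every product $P$ of at most $T$ of the $B_b$ satisfies $\|\Omega P\Omega^{-1}\|_2\le\mathrm e^2d\le8d$. Hence $\|P\|_2\le8d\,\omega_d$.

For $x=x_1\cdots x_w$ with $w\le T$, it follows that
$$\theta^{-w}|f(x)|=\big|(B_{x_w}\cdots B_{x_1}f)(\emptyset)\big|\le8d\,\omega_d\|f\|.$$
Since $\omega_d\le\Gamma^{d-1}$, this proves (2).

We also have $\omega_d\le(\sigma_r/\sigma_1)\Gamma^{d-r}$ and $\sigma_1\ge1/\sqrt2$. Under the additional hypothesis, the Courant–Fischer principle gives $\sigma_r\le\sqrt d\,\kappa$. This proves (3). ∎
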